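# On D2D Caching with $s$-Shot Delivery and Limited Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device-to-device (D2D) caching scheme is *one-shot* if every requested bit is decoded from the transmission of a single user. We ask what is gained by decoding each bit from up to $s$ users when files cannot be split finely. There are $K$ users, $N\ge K$ files, and uncoded caches of size $M$. Each file has at most $P$ subfiles, cached in the same pattern for all files. For fixed $s$, we show that coding starts to help when $KP$ is of order $(N/M)^{2+1/s}$. Far below this threshold, uncoded delivery is asymptotically optimal, even against nonlinear codes. A constant factor above it, an XOR scheme saves a constant fraction of the load, provided that $K$ and $P$ are large enough multiples of $N/M$. When these margins are fixed powers of $N/M$, the coding gain also grows as a power of $N/M$. Consequently, for $P=K$ and suitable cache sizes, the optimal $s$-shot load exceeds the optimal $(s+1)$-shot load by a factor polynomial in $K$.

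## I. Introduction

Much of the content sent over wireless networks exists long before it is requested. Devices can therefore store parts of it during a *placement phase* and use them during a later *delivery phase*, once the demands are known. The placement is *uncoded* if the devices store plain bits of the files.

Maddah-Ali and Niesen (MAN) [1] showed that a server can exploit such caches through coded multicasting. Ji, Caire and Molisch [2] obtained a similar gain in D2D networks, where only the users transmit. Yapar, Wan, Schaefer and Caire [3] singled out *one-shot* D2D delivery, in which a user recovers each missing bit from its cache and one other user's codeword. They gave a one-shot scheme whose load is within a factor of $2$ of the optimum under uncoded placement. Combining several senders thus appears to be of little use.

That scheme relies on the MAN placement, which splits each file into $\binom Kt$ subfiles, where $t=KM/N$. D2D schemes with smaller subpacketization have been built from hypercubes and Ruzsa–Szemerédi graphs [4], placement delivery arrays [5] and packet types [6]. They extract each packet from a single XOR, so they too are one-shot. For XOR delivery, a bound of Alon, Moitra and Sudakov [7] on induced matchings limits how small the subpacketization can be (see Remark 1).

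In embedded index coding, one-shot codes are called *task-based* [8]. Haviv [9] showed that they can be quadratically longer than unrestricted codes. In his construction the side information is prescribed, messages are not split among senders, and the ratio is logarithmic in the number of receivers. This does not settle the caching problem, where the designer chooses the placement and must serve every demand.

We therefore ask: *with a given number of subfiles, how many senders must a user combine for coding to help?* To our knowledge, this question has not been studied.

**Contributions.** We introduce $s$-shot delivery, in which each bit is decoded from at most $s$ codewords. We consider uncoded placements with at most $P$ subfiles per file and a caching pattern common to all files. For fixed $s$ and $N\ge K$, the answer is governed by $KP(M/N)^{2+1/s}$.

When this quantity tends to zero, an information-theoretic converse shows that no such placement and no $s$-shot code asymptotically improves on uncoded delivery. Two schemes match this threshold, provided that $K$ and $P$ exceed their minimum possible value $N/M$ by a suitable margin. The first saves a constant fraction of the load within a constant factor of the threshold. The second achieves a polynomial gain at any fixed polynomial margin.

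For $P=K$, the transition occurs at $t=K^{1/3}$ for one-shot delivery, at $t=K^{1/5}$ for two-shot delivery, and at $t=K^{1/(2s+1)}$ in general. Hence the factor $2$ of [3] has no constant-factor counterpart at linear subpacketization, even when the placement is optimized for one-shot delivery.

## II. Problem Setting

### A. Notations

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the size of a set or the length of a subfile. Hamming distance is denoted by $\operatorname{dist}$. Packets are added bitwise, and matrices and ranks are over $\mathbb F_2$. For words $x,y$ of equal length, $\operatorname{box}(x,y)=\prod_h\{x_h,y_h\}$.

### B. D2D Caching Problem Setting

We use the model of [3]. The files $W_1,\dots,W_N$ consist of $F$ independent uniform bits each. Each user $k\in[K]$ stores a set $Z_k$ of at most $MF$ of these bits. Throughout,
$$Q:=N/M,\qquad 2\le Q\le K .$$
The placement $\boldsymbol{\mathcal M}$ splits $W_q$ into subfiles $W_{q,\mathcal V}$, where $W_{q,\mathcal V}$ contains the bits stored by exactly the users in $\mathcal V\subseteq[K]$.

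Given a demand $\boldsymbol d\in[N]^K$, each user $i$ broadcasts a codeword $X_i$ of $R_iF$ bits computed from $Z_i$. User $k$ must recover $W_{d_k}$ without error. The load is $R=\sum_iR_i$. The number of distinct entries of $\boldsymbol d$ is $N_{\rm e}(\boldsymbol d)$.

**Definition 1 ($s$-shot delivery).** A delivery is *$s$-shot* if, for every user $k$ and every bit $\omega$ of $W_{d_k}$, there is a set $\mathcal T$ of at most $s$ users with $H(\omega\mid X_{\mathcal T},Z_k)=0$.

The case $s=1$ is the one-shot delivery of [3], and $s\ge K-1$ imposes no restriction.

**Definition 2 (Subpacketization).** A set $\mathcal V$ is a *caching set* if $W_{q,\mathcal V}$ is nonempty for some $q$. A placement has *subpacketization at most $P$* if it has at most $P$ caching sets.

This includes every placement that cuts each file into $P$ packets and gives a user the same packet indices in all files. It also allows subfile sizes that are unequal or depend on the file, and any further splitting during delivery. Our converse covers all these options, while our schemes use none of them.

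Let $R^*_s(\boldsymbol d,\boldsymbol{\mathcal M})$ be the minimum $s$-shot load for a given demand and placement. For uniformly distributed demands, define
$$R^*_{{\rm ave},s}(P)=\inf\mathbb E_{\boldsymbol d}\big[R_s^*(\boldsymbol d,\boldsymbol{\mathcal M})\big],\qquad R^*_{{\rm worst},s}(P)=\inf\max_{\boldsymbol d}R_s^*(\boldsymbol d,\boldsymbol{\mathcal M}).$$
The infima range over $F$ and over placements of subpacketization at most $P$ that store every bit at least once.

One caching set accounts for at most a fraction $1/Q$ of the library, so $P\ge Q$ is necessary. For any such placement, uncoded delivery has load at most $N_{\rm e}(\boldsymbol d)\le K$.

## III. Main Results

For an integer $s\ge1$, let
$$\Lambda_s:=\frac{KP}{Q^{2+1/s}} .$$
The following converse is proved in Section V.

**Theorem 1 (Converse).** *Under uncoded placement with subpacketization at most $P$ and $s$-shot delivery,*
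$$R^*_{{\rm ave},s}(P)\ge\beta\,\mathbb E_{\boldsymbol d}[N_{\rm e}(\boldsymbol d)],\qquad R^*_{{\rm worst},s}(P)\ge\beta\min\{N,K\},$$
*where*
$$\beta=\max\left\{1-\frac1Q-4\Lambda_s^{1/3},\ \frac{2^{-14}}{1+\Lambda_s}\right\}.\tag{1}$$

Thus coding is asymptotically useless when $\Lambda_s\to0$, and the coding gain is always $O(1+\Lambda_s)$. The next two theorems, proved in Section IV, show that the threshold is in the right place.

**Theorem 2 (Constant saving).** *Let $c_s=s2^{s+3}$. If $\min\{K,P\}\ge c_sQ$ and $KP\ge(c_sQ)^{2+1/s}$, then*
$$R^*_{{\rm worst},s}(P)\le\Big(1-\frac1{4s}\Big)K.\tag{2}$$

**Theorem 3 (Polynomial gain).** *Fix $s\ge1$ and $\varepsilon\in(0,1]$. If $Q$ is sufficiently large in terms of $s$ and $\varepsilon$, and if $\min\{K,P\}\ge Q^{1+\varepsilon}$ and $\Lambda_s\ge Q^\varepsilon$, then*
$$R^*_{{\rm worst},s}(P)\le K\,Q^{-\varepsilon^3/(2000s)}.$$

Together, these results determine how many subfiles a coding gain requires.

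**Corollary 1 (Minimum subpacketization).** *Let $N\ge K$ and fix $s$.*

*(a) If $Q\ge8s$ and $K\ge c_sQ$, the least $P$ for which (2) holds lies between $(32s)^{-3}P_0$ and $2c_s^3P_0$, where*
$$P_0=\max\{Q,\ Q^{2+1/s}/K\}.$$

*(b) Fix $g>1$ and $\kappa>1$, and let $K=\lceil Q^\kappa\rceil$ with $Q\to\infty$. The least $P$ with $R^*_{{\rm worst},s}(P)\le K/g$ is*
$$Q^{\max\{1,\;2+1/s-\kappa\}+o(1)}.$$

*Proof.* By Theorem 1, inequality (2) forces $4\Lambda_s^{1/3}\ge 1/(4s)-1/Q\ge1/(8s)$. Likewise, a load of at most $K/g$ forces $4\Lambda_s^{1/3}\ge1-1/g-o(1)$. Together with $P\ge Q$, these give both lower bounds. The upper bounds follow from Theorem 2, and from Theorem 3 with arbitrarily small $\varepsilon$. ∎

**Corollary 2 (Every additional sender helps).** *Let $N\ge K$, $P=K$ and $KM/N=K^\tau$, where $s$ and $\tau\in(0,1)$ are fixed and $K\to\infty$. Then*
$$R^*_{{\rm worst},s}(K)\ \begin{cases}=(1-o(1))K, & \tau<\frac1{2s+1},\\[2pt] \le K^{1-\Omega(1)}, & \tau>\frac1{2s+1}.\end{cases}$$
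*For $\frac1{2s+3}<\tau<\frac1{2s+1}$, the optimal $s$-shot load is $K^{\Omega(1)}$ times the optimal $(s+1)$-shot load, both in the worst case and on average.*

*Proof.* Here $Q=K^{1-\tau}$ and $\Lambda_s=K^{((2s+1)\tau-1)/s}$, so Theorems 1 and 3 apply in the respective cases. Load $K$ is achievable by giving each user a separate $1/K$ of every file. For the average load, use $\mathbb E[N_{\rm e}(\boldsymbol d)]=N(1-(1-1/N)^K)\ge(1-1/e)K$. ∎

**Remark 1.** By [7, Theorem 3.9], a $K\times P$ bipartite graph that is a disjoint union of induced matchings of size $g\ge3$ misses $\Omega((gKP)^{2/3})$ edges. In caching terms, shared-link delivery by XORs that each serve $g\ge3$ users needs $KP=\Omega(g^2Q^3)$. Theorem 1 with $s=1$ gives the same threshold $Q^3$ for arbitrary one-shot D2D codes, with a weaker dependence on the gain. Theorems 2 and 3 show that two senders per bit suffice to get below it.

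## IV. Achievable $s$-Shot D2D Coded Caching Schemes

Both schemes write a requested packet as a sum of at most $s$ terms, each supplied by one sender, plus a term known to the receiver.

They share the following layout. Fix integers $n\ge2$ and $\ell\ge1$, and let $\mathcal A=[n]^\ell$. Elements of $\mathcal A$ are *letters*, and elements of $\mathcal A^s$ are *addresses*. There are $S:=n^{s\ell}$ addresses. We will choose $n$ and $\ell$ so that
$$P\ge S,\qquad K\ge sS,\qquad KP\ge sn^2S^{2+1/s}.\tag{3}$$
Then $\lfloor\log_n(P/S)\rfloor$ and $\lfloor\log_n(K/(sS))\rfloor$ are nonnegative and sum to at least $\ell$. Hence there are integers $a,b\ge0$ with
$$a+b=\ell,\qquad n^aS\le P,\qquad sn^bS\le K.\tag{4}$$
For a letter $z$, let $z''\in[n]^b$ denote its last $b$ coordinates.

Each file is cut into $n^aS\le P$ equal packets $W_q(\lambda,y)$, indexed by a *layer* $\lambda\in[n^a]$ and an address $y$. The users are divided into *teams* of size $S$, of which the last may be incomplete. The members of a team receive distinct addresses. When a team is fixed, $d(x)$ denotes the file requested by its member with address $x$.

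Each scheme also defines at most $sn^bS$ *jobs*. By (4), these can be assigned to distinct users before the demands are known. A user stores some packets for its address and some for its job, if it has one.

### A. Achievability of Theorem 2

Take $n=2$ and the least $\ell$ with $S\ge3Q$. Then $S<3\cdot2^sQ$, so $2sS\le c_sQ$. Since $4sS^{2+1/s}\le(2sS)^{2+1/s}$, the hypotheses of Theorem 2 imply (3).

*1) Placement phase.* A user with address $x$ stores $W_q(\lambda,x)$ for all $q$ and $\lambda$.

A job is a tuple $(\lambda,z_2,\dots,z_s,u,v)$ with $z_i\in\mathcal A$ and $u,v\in[n]^b$. There are $n^{a+(s-1)\ell+2b}=n^bS$ jobs. For every $q$, the holder of this job stores

- $W_q(\lambda,(z_1,z_2,\dots,z_s))$ for all letters $z_1$ with $z_1''=u$, and
- $W_q(\lambda,(z_2,\dots,z_s,z_{s+1}))$ for all letters $z_{s+1}$ with $z_{s+1}''=v$.

Each user thus stores at most $3n^a$ packets per file, which is a fraction $3/S\le1/Q$.

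*2) Delivery phase.* Fix a complete team and a layer $\lambda$. For a word $z=(y,x)\in\mathcal A^{2s}$ made of two addresses, put
$$w(z)=W_{d(x)}(\lambda,y).$$
Let $\sigma$ be the cyclic left shift by one letter. The holder of job $(\lambda,z_2,\dots,z_s,z_1'',z_{s+1}'')$ can compute $w(z)+w(\sigma z)$.

For each orbit $\{z,\sigma z,\dots,\sigma^{m-1}z\}$ of size $m$, the corresponding job holders broadcast
$$w(\sigma^iz)+w(\sigma^{i+1}z),\qquad 0\le i\le m-2.\tag{5}$$

Consider any word $z=(y,x)$. The user with address $x$ wants $w(z)$. It stores $w(\sigma^sz)$, because $\sigma^sz=(x,y)$. Since $m$ divides $2s$, the words $z$ and $\sigma^sz$ either coincide or lie $m/2$ positions apart in the list of their orbit. In the second case, adding the $m/2\le s$ sums in (5) between them gives $w(z)+w(\sigma^sz)$. The delivery is therefore $s$-shot.

There are at least $S^2/(2s)$ orbits, so at most $(1-\frac1{2s})S^2$ packets are sent per layer. A complete team thus contributes load at most $(1-\frac1{2s})S$. The incomplete team is served uncoded, at load at most $1$ per user. At least $K/2$ users belong to complete teams, which proves (2). ∎

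*An example.* The following variant has $s=2$ and one layer. Take $m$ letters, $P=m^2$ packets indexed by pairs, and $K=m^3$ users indexed by triples. User $(z_1,z_2,z_3)$ belongs to team $z_3$ and has address $(z_1,z_2)$. It stores packets $(z_1,z_2)$ and $(z_2,z_3)$ of every file, so $Q=m^2/2$. Packets and users are the vertices and edges of a de Bruijn graph.

Within a team, an orbit of size four consists of the following requests.

| Request | Packet | Address of the requester |
|---|---|---|
| $w_1$ | $(z_1,z_2)$ | $(z_3,z_4)$ |
| $w_2$ | $(z_2,z_3)$ | $(z_4,z_1)$ |
| $w_3$ | $(z_3,z_4)$ | $(z_1,z_2)$ |
| $w_4$ | $(z_4,z_1)$ | $(z_2,z_3)$ |

Users $(z_1,z_2,z_3)$, $(z_2,z_3,z_4)$ and $(z_3,z_4,z_1)$ send $w_1+w_2$, $w_2+w_3$ and $w_3+w_4$, respectively. The first two sums give $w_1+w_3$, which serves two requesters. The last two give $w_2+w_4$, which serves the other two. The total load is at most $3K/4$.

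### B. Achievability of Theorem 3

We replace the shift by an operator that differs from the identity by a matrix of low rank. Grouping pairs of words by coordinate swaps follows [7, Section 2.2]. The blocks below are a hypercube version of the low-rank matrices of Golovnev and Haviv [10] for generalized Kneser graphs. Their rank is bounded by the argument of Croot, Lev and Pach [11].

**Lemma 1.** *For every integer $r\ge0$, there is a binary matrix $\Phi$, with rows and columns indexed by pairs of letters, such that*

*(i) $\Phi[(x,y),(\tilde x,\tilde y)]=1$ implies $\operatorname{box}(\tilde x,\tilde y)=\operatorname{box}(x,y)$ and $\operatorname{dist}(x,\tilde y)\le r$;*

*(ii) $\operatorname{rank}(I+\Phi)\le2e^{-r^2/(2\ell)}n^{2\ell}$.*

*Proof.* We define one diagonal block $\Gamma_{\mathcal B}$ of $I+\Phi$ for each box $\mathcal B$. If $\mathcal B$ has $D$ factors of size two, identify it with $\mathbb F_2^D$. The pairs with box $\mathcal B$ are then the $2^D$ pairs $(x,\bar x)$, where $\bar x$ is the complement of $x$. We index them by $x$.

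If $D\le r$, set $\Gamma_{\mathcal B}=0$. The block of $\Phi$ is the identity, and (i) holds because $\operatorname{dist}(x,\bar x)=D$.

If $D>r$, put $h=D-r-1$ and
$$\Gamma_{\mathcal B}[x,\tilde x]=f(x+\tilde x),\qquad f(\xi)=\sum_{J\subseteq[D],\,|J|\le h}\ \prod_{j\in J}\xi_j .$$
We have $f(0)=1$. If $\xi$ has weight $i$ with $1\le i\le h$, then $f(\xi)=2^i=0$ in $\mathbb F_2$. So a nonzero entry of $\Phi$ in this block requires $\operatorname{dist}(x,\tilde x)\ge D-r$. The complement $\tilde y$ of $\tilde x$ is then within distance $r$ of $x$, which proves (i).

Every monomial of the multilinear polynomial $f(x+\tilde x)$ has degree at most $h/2$ in $x$ or in $\tilde x$. Group the monomials by such a low-degree factor. Each group defines a matrix of rank at most one. By Hoeffding's inequality,
$$\operatorname{rank}\Gamma_{\mathcal B}\le2\sum_{i\le h/2}\binom Di\le 2\cdot2^De^{-(r+1)^2/(2D)}\le2\cdot2^De^{-r^2/(2\ell)}.$$
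The block sizes $2^D$ sum to $n^{2\ell}$, which proves (ii). ∎

*1) Placement phase.* A user with address $x=(x_1,\dots,x_s)$ stores all $W_q(\lambda,y)$ such that $\operatorname{dist}(x_i,y_i)\le r$ for every $i\in[s]$.

A job is a tuple $(j,\lambda,(z_i)_{i\ne j},u,v)$ with $j\in[s]$, $z_i\in\mathcal A$ and $u,v\in[n]^b$. There are $sn^bS$ jobs. For every $q$, the holder stores the packets $W_q(\lambda,y)$ with
$$\operatorname{dist}(z_i,y_i)\le r\ \text{ for all } i\ne j,\qquad y_j''\in\operatorname{box}(u,v).\tag{6}$$

A Hamming ball of radius $r$ contains at most $2^\ell n^r$ letters, and at most $n^a2^b$ letters $y_j$ satisfy (6). Each of the two parts of a cache therefore has at most $n^a(2^\ell n^r)^s$ packets per file. The memory constraint holds if
$$2(2^\ell n^r)^s/S\le1/Q.\tag{7}$$

*2) Delivery phase.* Complete the last team with virtual users that request file $1$. Fix a team and a layer $\lambda$. For $\pi=(\pi_1,\dots,\pi_s)$ with $\pi_i=(x_i,y_i)\in\mathcal A^2$, put
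$$w(\pi)=W_{d(x)}(\lambda,y).$$
Let $\Phi_j=I\otimes\dots\otimes\Phi\otimes\dots\otimes I$ act on the index $\pi_j$ of the vector $w$. These matrices commute. Define
$$Y_j=(I+\Phi_j)\,\Phi_1\cdots\Phi_{j-1}\,w,\qquad j\in[s].$$
The sum of the $Y_j$ telescopes, so
$$w=Y_1+\dots+Y_s+\Phi_1\cdots\Phi_s\,w.\tag{8}$$

A *segment* of $Y_j$ consists of the entries obtained by fixing $\pi_i$ for all $i\ne j$ and fixing the box $\mathcal B$ of $\pi_j$. By Lemma 1(i), a segment involves only packets of layer $\lambda$ whose addresses $\tilde y$ satisfy
$$\operatorname{dist}(x_i,\tilde y_i)\le r\ \ (i<j),\qquad \tilde y_j\in\mathcal B,\qquad \tilde y_i=y_i\ \ (i>j).$$
Take $z_i=x_i$ for $i<j$ and $z_i=y_i$ for $i>j$. Choose $u,v$ so that $\operatorname{box}(u,v)$ is the projection of $\mathcal B$ onto the last $b$ coordinates. By (6), the holder of this job can compute the whole segment.

The segment equals $\Gamma_{\mathcal B}$ times a vector of packets. The job holder broadcasts the $\operatorname{rank}\Gamma_{\mathcal B}$ entries indexed by a row basis of $\Gamma_{\mathcal B}$, and these determine the other entries.

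The user with address $x$ now recovers $w(\pi)$ from (8). It obtains each $Y_j(\pi)$ from one sender. By Lemma 1(i), the last term involves only addresses $\tilde y$ with $\operatorname{dist}(x_i,\tilde y_i)\le r$ for all $i$, and the user stores these packets. The delivery is therefore $s$-shot.

For each team, layer and $j$, the number of packets sent is
$$n^{2\ell(s-1)}\operatorname{rank}(I+\Phi)\le2e^{-r^2/(2\ell)}S^2 .$$
There are at most $2K/S$ teams and $n^a$ layers, and a packet has $F/(n^aS)$ bits. Hence
$$R\le4sK\,e^{-r^2/(2\ell)}.\tag{9}$$

*3) Choice of parameters.* Let $\gamma=\varepsilon/10$ and $n=\lceil2^{1/\gamma}\rceil$. Take the least $\ell$ with $S^{1-2\gamma}\ge2Q$, and let $r=\lfloor\gamma\ell\rfloor$. Then $2^\ell n^r\le n^{2\gamma\ell}$, so (7) holds.

By the minimality of $\ell$ and $1/(1-2\gamma)\le1+3\gamma$, we have $S\le n^s(2Q)^{1+3\gamma}$. With constants depending only on $s$ and $\varepsilon$, this gives
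$$S=O(Q^{1+0.3\varepsilon}),\qquad S^{2+1/s}=O(Q^{2+1/s+0.9\varepsilon}).$$
The hypotheses of Theorem 3 therefore imply (3) for large $Q$.

Finally, $r^2/(2\ell)\ge\gamma^2\ell/2-\gamma$, while $\ell\ge\ln Q/(s\ln n)$ and $\ln n\le0.8/\gamma$. Substituting into (9),
$$R\le4se^\gamma K\,Q^{-\varepsilon^3/(1600s)} .$$
This proves Theorem 3 for large $Q$. ∎

**Remark 2.** The scheme of [3] consists of $K$ shared-link systems, each decodable on its own. Here a sender handles only one of the $s$ letters of an address, and the interference it leaves is cancelled by the next sender in (8). Each sender then needs little extra memory, even though there are only $sn^bS$ jobs. The product of the numbers of jobs and packets is $sS^{2+1/s}$, which explains the exponent. Cancelling entries in a sum of low-rank matrices is in the spirit of the triangle-free matrices of Codenotti, Pudlák and Resta [12].

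## V. Converse Bound under the Constraint of $s$-Shot Delivery

We show that a user's cache can help to decode a subfile only if a chain of at most $s$ senders links the two. We then count such chains. The argument does not use the one-shot converse of [3].

### A. Converse Bound for $R^*_s(\boldsymbol d,\boldsymbol{\mathcal M})$

Fix a placement and any family $\mathcal G$ of caching sets. A *chain of length $j\ge0$* from user $k$ to $\mathcal V$ is a sequence
$$(\mathcal V_0,i_1,\mathcal V_1,\dots,i_j,\mathcal V_j)$$
in which the $\mathcal V_h$ are distinct members of $\mathcal G$, $k\in\mathcal V_0$, $i_h\in\mathcal V_{h-1}\cap\mathcal V_h$ and $\mathcal V_j=\mathcal V$. A sequence of this form with repeated sets can be shortened to a chain.

Let $\mathcal F_k(\mathcal G)$ be the set of members of $\mathcal G$ that are not reached from $k$ by any chain of length at most $s$.

**Lemma 2.** *If the users in $\mathcal U\subseteq[K]$ request distinct files, then*
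$$R^*_s(\boldsymbol d,\boldsymbol{\mathcal M})\,F\ge\sum_{k\in\mathcal U}\ \sum_{\mathcal V\in\mathcal F_k(\mathcal G)}|W_{d_k,\mathcal V}|.\tag{10}$$

*Proof.* Let $\overline W$ be the collection of all subfiles whose caching set is outside $\mathcal G$. Fix $k$, a set $\mathcal V\in\mathcal F_k(\mathcal G)$, and a bit $\omega$ of $W_{d_k,\mathcal V}$. Let $\mathcal T$ be its set of senders from Definition 1.

Form a graph on $\mathcal T\cup\{k\}$ by joining two users if some member of $\mathcal G$ contains both. Let $\mathcal C$ be the component of $k$, and let $\mathcal H$ consist of the members of $\mathcal G$ that meet $\mathcal C$. Since $|\mathcal C|\le s+1$, every member of $\mathcal H$ is reached from $k$ by a chain of length at most $s$. Hence $\mathcal V\notin\mathcal H$. Also, no user in $\mathcal T\setminus\mathcal C$ belongs to a member of $\mathcal H$.

Let $W_{\mathcal H}$ be the collection of all subfiles whose caching set is in $\mathcal H$. The triple $(\omega,X_{\mathcal T\setminus\mathcal C},\overline W)$ is a function of the other subfiles, so it is independent of $W_{\mathcal H}$. On the other hand, $(W_{\mathcal H},\overline W)$ determines the caches and codewords of all users in $\mathcal C$. Therefore
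$$H(\omega\mid X_{\mathcal T\setminus\mathcal C},\overline W)=H(\omega\mid X_{\mathcal T\setminus\mathcal C},\overline W,W_{\mathcal H})\le H(\omega\mid X_{\mathcal T},Z_k)=0 .$$

Thus $(X_{[K]},\overline W)$ determines every subfile counted in (10). These subfiles are distinct and jointly independent of $\overline W$. Their total length is consequently at most $H(X_{[K]}\mid\overline W)\le RF$. ∎

### B. Converse Bound for $R^*_{{\rm ave},s}$ and $R^*_{{\rm worst},s}$

Give each caching set the weight $\mu_{\mathcal V}=\frac1{NF}\sum_q|W_{q,\mathcal V}|$. The file and cache sizes imply
$$\sum_{\mathcal V}\mu_{\mathcal V}=1,\qquad \sum_{\mathcal V\ni k}\mu_{\mathcal V}\le\frac1Q\ \text{ for all }k,\qquad\sum_{\mathcal V}|\mathcal V|\,\mu_{\mathcal V}\le\frac KQ.\tag{11}$$

Fix $1\le\nu\le\min\{N,K\}$. Draw $\boldsymbol d$ uniformly among the demands with $N_{\rm e}(\boldsymbol d)=\nu$, and let $\bar R_\nu$ be the expectation of $R_s^*(\boldsymbol d,\boldsymbol{\mathcal M})$. Form $\mathcal U$ by choosing a uniformly random requester of each requested file. By symmetry, $\Pr[k\in\mathcal U,\ d_k=q]=\nu/(KN)$ for all $k$ and $q$. Averaging (10) gives, for every $\mathcal G$,
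$$\bar R_\nu\ge\frac\nu K\sum_{k\in[K]}\ \sum_{\mathcal V\in\mathcal F_k(\mathcal G)}\mu_{\mathcal V}.\tag{12}$$

We choose $\mathcal G$ at random. Let $L>0$ and $p\in(0,1]$ satisfy $\theta:=pL^2\Lambda_s\le1/2$. Call a caching set *regular* if
$$\mu_{\mathcal V}\ge\frac1{LP}\qquad\text{and}\qquad|\mathcal V|\le\frac{LK}Q .$$
There are at most $P$ caching sets, so those violating the first condition have total weight at most $1/L$. By (11), the same holds for the second condition, and each user lies in at most $LP/Q$ regular sets.

Put each regular set into $\mathcal G$ independently with probability $p$. The expected weight of $\mathcal G$ is at least $p(1-2/L)$.

Fix $k$ and consider chains of length $j$ made of regular sets. There are at most
$$\Big(\frac{LP}Q\cdot\frac{LK}Q\Big)^j=\big(L^2\Lambda_sQ^{1/s}\big)^j$$
choices of $(\mathcal V_0,i_1,\dots,\mathcal V_{j-1},i_j)$. For each choice, all possible last sets $\mathcal V_j$ contain a common user, so their total weight is at most $1/Q$. A given chain lies in $\mathcal G$ with probability $p^{j+1}$. The expected weight of $\mathcal G\setminus\mathcal F_k(\mathcal G)$ is therefore at most
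$$p\sum_{j=0}^s\theta^jQ^{j/s-1}\le p\Big(\frac1Q+2\theta\Big).$$

Taking the expectation of (12) over $\mathcal G$ yields
$$\bar R_\nu\ge\nu p\Big(1-\frac1Q-\frac2L-2\theta\Big).\tag{13}$$

We apply (13) with two choices of parameters.

- If $\Lambda_s\le1/8$, take $p=1$ and $L=\Lambda_s^{-1/3}$. Then $\theta=\Lambda_s^{1/3}\le1/2$, and (13) gives the first term in (1). If $\Lambda_s>1/8$, that term is negative.
- Take $L=16$ and $p=2^{-12}/(1+\Lambda_s)$. Then $\theta\le1/16$. Since $Q\ge2$, the bracket in (13) is at least $1/4$, which gives the second term in (1).

Hence $\bar R_\nu\ge\beta\nu$ for every admissible placement. Averaging over $\nu=N_{\rm e}(\boldsymbol d)$ gives the average-load bound, and taking $\nu=\min\{N,K\}$ gives the worst-case bound. This proves Theorem 1. ∎

## VI. Numerical Evaluations and Conclusions

Consider the example of Section IV-A with distinct demands. Each user stores at most two packets per file, and each packet is stored by at most $2m$ users. Chains of length at most one from a given user therefore reach at most $4m+2$ of the $m^2$ packets. By Lemma 2, every one-shot delivery on this placement has load at least $(1-(4m+2)/m^2)K$.

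| $K$ | $P$ | $N/M$ | One-shot load | Two-shot load |
|---|---|---|---|---|
| 8,000 | 400 | 200 | $\ge0.795K$ | $\le0.75K$ |
| 32,768 | 1,024 | 512 | $\ge0.873K$ | $\le0.75K$ |
| 262,144 | 4,096 | 2,048 | $\ge0.937K$ | $\le0.75K$ |

Here $\Lambda_1=8/m$. By Theorem 1, as $m\to\infty$ the worst-case one-shot load is $(1-o(1))K$ for every uncoded placement with these parameters.

For uncoded placement, $N\ge K$ and fixed $s$, we located the onset of coding gain under $s$-shot delivery at $KP\asymp(N/M)^{2+1/s}$. The location is exact up to a constant factor for a constant saving, and up to $(N/M)^{o(1)}$ for any fixed gain, in the ranges stated in Corollary 1. The exponent of the gain in Theorem 3 is small, and we do not claim that it is optimal. Our converse counts caching sets over the whole library, so it leaves open the threshold when each file may have its own $P$ caching sets, as well as the case of coded placement.
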